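# Detection of a Trail in a Maze

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether a directed path of length $n$, with elevated mean $\mu$, is hidden in a planar array of standard Gaussian variables. The smallest detectable $\mu$ was known to lie between the orders $1/(\log n\sqrt{\log\log n})$ and $1/\sqrt{\log n}$. We prove that its order is $1/\sqrt{\log n\log\log n}$, so neither bound is tight. The tool has an analogue in supervised dimensionality reduction, where the gradient of the information about a class label is a scatter matrix of posterior means. At a least favorable prior, such a matrix also controls the dependence of Rényi divergence on its order. As a result, a quadratic criterion locates the detection threshold of every Gaussian signal set to within 3 dB. We then evaluate this criterion for lattice paths.

## 1. Introduction

Faint curves must be found in noisy data in imaging, tracking and network monitoring. A single observation on the curve says almost nothing, so evidence has to be pooled along it. The curve is unknown, however, and has exponentially many candidates. It is therefore natural to ask how weak it can be and still be detected.

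Arias-Castro et al. (2008) formalized this question as searching for a trail of evidence in a maze. For directed paths in the planar lattice, they showed that minimax detection is possible if $\mu\sqrt{\log n}\to\infty$, and impossible if $\mu\log n\sqrt{\log\log n}\to0$. Chatterjee & Zeitouni (2018) extended these bounds to an unknown starting point. To our knowledge the gap has remained open.

Lower bounds for such problems usually come from the second moment of a likelihood ratio, which depends only on inner products between signals (Ingster & Suslina, 2003). Upper bounds come from tests designed case by case. The general conditions of Addario-Berry et al. (2010) on the two sides do not match. One obstacle is that a second moment may be large because of rare events, in which case it need not indicate that a good test exists.

Our contribution is to remove this obstacle and then close the gap for the trail. One step parallels an idea of Chen et al. (2012). They observed that the information carried by a noisy measurement about a class label has an explicit gradient, even when the information itself cannot be evaluated. We differentiate the Rényi divergence between two classes in the same way and combine the result with the optimality condition for the prior. This shows that if the second moment is large for *every* prior, then a good test exists at slightly more than twice the signal-to-noise ratio (SNR). Both sides of the trail problem thereby become questions about intersections of random paths.

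## 2. Main Result

A label $c\in\{0,1\}$ selects a finitely supported prior for a signal $\boldsymbol x\in\mathbb R^d$, and we observe

$$\boldsymbol y=\sqrt s\,\boldsymbol x+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(\boldsymbol 0,\boldsymbol I). \tag{1}$$

Let $p_c$ be the density of $\boldsymbol y$ in class $c$, and let $\boldsymbol x_{\boldsymbol y}(c)=\mathbb E[\boldsymbol x\mid\boldsymbol y,c]$. The prior of class 1 is denoted by $\nu$ and lives on a finite set $\mathcal T$. Logarithms are natural unless marked otherwise.

In *detection*, class 0 is the zero signal. The minimax risk over tests $\psi:\mathbb R^d\to[0,1]$ is

$$R(s)=\inf_\psi\Big\{\mathbb E_{\boldsymbol 0}\psi+\max_{\boldsymbol x\in\mathcal T}\mathbb E_{\boldsymbol x}(1-\psi)\Big\}=\max_\nu\int\min(p_0,p_1)\,d\boldsymbol y, \tag{2}$$

where the second equality is the minimax theorem.

A *trail* is a map $\gamma:\{0,\dots,n\}\to\mathbb Z$ with $|\gamma(t+1)-\gamma(t)|=1$. Its signal is the indicator of its graph in $\{0,\dots,n\}\times\{-2n,\dots,2n\}$, and $s=\mu^2$. For a known start, $\mathcal T$ consists of all trails with $\gamma(0)=0$. For an unknown start, it consists of all trails with $|\gamma(0)|\le n$.

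**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for either a known or an unknown start, as $n\to\infty$,*

$$\mu^2\le\frac{c_1}{\log n\log\log n}\ \Longrightarrow\ R(\mu^2)\to1,\qquad \mu^2\ge\frac{c_2}{\log n\log\log n}\ \Longrightarrow\ R(\mu^2)\to0.$$

The proof is completed in Section 4. One of its steps parallels the following result, which builds on Palomar & Verdú (2006).

**Theorem 2.** *(Chen et al., 2012) Let $\boldsymbol y=\boldsymbol\Phi\boldsymbol x+\boldsymbol\epsilon$, let the classes have probabilities $w_c$, and put $\boldsymbol x_{\boldsymbol y}=\mathbb E[\boldsymbol x\mid\boldsymbol y]$. Then $\nabla_{\boldsymbol\Phi}I(C;\boldsymbol Y)=\boldsymbol\Phi\widetilde{\boldsymbol\Sigma}$, where the equivalent MMSE matrix is*

$$\widetilde{\boldsymbol\Sigma}=\sum_c w_c\int p_c\,(\boldsymbol x_{\boldsymbol y}(c)-\boldsymbol x_{\boldsymbol y})(\boldsymbol x_{\boldsymbol y}(c)-\boldsymbol x_{\boldsymbol y})^\top d\boldsymbol y.$$

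For two classes, $\widetilde{\boldsymbol\Sigma}$ is the scatter of $\boldsymbol\delta_{\boldsymbol y}=\boldsymbol x_{\boldsymbol y}(1)-\boldsymbol x_{\boldsymbol y}(0)$ under the weight $w_0w_1p_0p_1/(w_0p_0+w_1p_1)$. We need a geometric weight in place of this harmonic one. For $\alpha>0$, define

$$Z=\int p_1^\alpha p_0^{1-\alpha}d\boldsymbol y,\qquad q_\alpha=\frac{p_1^\alpha p_0^{1-\alpha}}Z,\qquad \widetilde{\boldsymbol\Sigma}_\alpha=\int q_\alpha\,\boldsymbol\delta_{\boldsymbol y}\boldsymbol\delta_{\boldsymbol y}^\top d\boldsymbol y.$$

The Rényi divergence is $D_\alpha=\log Z/(\alpha-1)$, extended continuously to $\alpha=1$.

**Theorem 3.** *In model (1), for $\alpha\ne1$,*

$$\partial_sD_\alpha=\frac\alpha2\operatorname{tr}\widetilde{\boldsymbol\Sigma}_\alpha,\qquad \partial_\alpha D_\alpha=\frac1{(\alpha-1)^2}\int q_\alpha\log\frac{q_\alpha}{p_1}\,d\boldsymbol y. \tag{3}$$

*Proof.* Let $f_c(\boldsymbol u,s)=\mathbb E[e^{\langle\boldsymbol x,\boldsymbol u\rangle-s\|\boldsymbol x\|^2/2}\mid c]$. Then $p_c(\boldsymbol y)$ is the standard normal density times $f_c(\sqrt s\boldsymbol y,s)$, and $\nabla_{\boldsymbol u}\log f_c=\boldsymbol x_{\boldsymbol y}(c)$ at $\boldsymbol u=\sqrt s\boldsymbol y$.

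The operator $\mathcal L=\partial_s+\frac12\nabla_{\boldsymbol u}\cdot\nabla_{\boldsymbol u}$ annihilates $f_c$, so $\mathcal L\log f_c=-\frac12\|\boldsymbol x_{\boldsymbol y}(c)\|^2$. For $f=f_1^\alpha f_0^{1-\alpha}$ this gives

$$\frac{2\mathcal Lf}f=\|\alpha\boldsymbol x_{\boldsymbol y}(1)+(1-\alpha)\boldsymbol x_{\boldsymbol y}(0)\|^2-\alpha\|\boldsymbol x_{\boldsymbol y}(1)\|^2-(1-\alpha)\|\boldsymbol x_{\boldsymbol y}(0)\|^2=\alpha(\alpha-1)\|\boldsymbol\delta_{\boldsymbol y}\|^2.$$

Since $Z=\mathbb Ef(\sqrt s\boldsymbol\epsilon,s)$, the heat equation yields $\partial_sZ=\mathbb E(\mathcal Lf)(\sqrt s\boldsymbol\epsilon,s)$, and the first identity follows. The second follows from $\partial_\alpha\log Z=\int q_\alpha\log(p_1/p_0)$ and $q_\alpha/p_1=(p_1/p_0)^{\alpha-1}/Z$. Because the supports are finite, $f$ and its derivatives grow at most exponentially, which justifies the differentiations. □

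## 3. Theoretical Analysis

The two derivatives in (3) would be comparable if $p_1$ satisfied a logarithmic Sobolev inequality with a good constant. A general Gaussian mixture does not. At an optimal prior, however, the inequality is needed only for the individual components. Fix the prior of class 0 and define

$$F_\alpha(s)=\min_\nu D_\alpha.$$

**Theorem 4.** *For every finite $\mathcal T$ and every $\sigma>0$, the function $\alpha\mapsto F_\alpha(\sigma/\alpha)$ is nonincreasing on $(0,\infty)$.*

*Proof.* We have $|\log(p_1/p_0)|=O(1+\|\boldsymbol y\|)$, uniformly in $\nu$ and locally uniformly in $s$. Hence $D_\alpha$ is jointly continuous in $(\alpha,s,\nu)$, the minimum is attained, and $F$ is continuous.

Fix $\alpha\ne1$, put $s=\sigma/\alpha$, and let $\nu$ be a minimizer. The KKT conditions say that

$$\frac{\partial Z}{\partial\nu(\boldsymbol x)}=\alpha\,\mathbb E_{\boldsymbol x}(p_1/p_0)^{\alpha-1}$$

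is constant on the support of $\nu$. Its $\nu$-average is $\alpha Z$. Thus $\rho=q_\alpha/p_1$ satisfies $\mathbb E_{\boldsymbol x}\rho=1$ for every $\boldsymbol x$ in that support.

For a positive function of mean one, the Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$\mathbb E_{\boldsymbol x}[\rho\log\rho]\le\tfrac12\mathbb E_{\boldsymbol x}[\rho\|\nabla\log\rho\|^2].$$

Here $\nabla\log\rho=(\alpha-1)\sqrt s\,\boldsymbol\delta_{\boldsymbol y}$. Averaging over $\nu$ and using both identities in (3), we obtain

$$\partial_\alpha D_\alpha\le\frac s2\operatorname{tr}\widetilde{\boldsymbol\Sigma}_\alpha=\frac s\alpha\,\partial_sD_\alpha.$$

So, with $\nu$ held fixed, $D_\alpha$ has nonpositive derivative along the curve $s=\sigma/\alpha$ at the chosen point. This function dominates $F$ and agrees with it there. Therefore the upper right Dini derivative of $F_\alpha(\sigma/\alpha)$ is nonpositive at every $\alpha\neq1$. Continuity completes the proof. □

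In detection, the order $\alpha=2$ has a closed form. We call its exponential the *energy*:

$$\mathcal E(s)=e^{F_2(s)}=\min_\nu\sum_{\boldsymbol x,\boldsymbol x'\in\mathcal T}\nu(\boldsymbol x)\nu(\boldsymbol x')e^{s\langle\boldsymbol x,\boldsymbol x'\rangle}.$$

**Theorem 5.** *For every finite $\mathcal T$, every $s>0$ and every $0<\alpha<1$,*

$$\max\Big\{\frac1{2\mathcal E(s)},\ 1-\frac12\sqrt{\mathcal E(s)-1}\Big\}\le R(s)\le\mathcal E(\alpha s/2)^{-(1-\alpha)}. \tag{4}$$

*Proof.* The lower bounds follow from (2) and the standard inequalities $\int\min(p_0,p_1)\ge\frac12e^{-D_1}\ge\frac12e^{-D_2}$ and $\int|p_1-p_0|\le\sqrt{e^{D_2}-1}$ (Tsybakov, 2009, Chapter 2).

Since $\min(p_0,p_1)\le p_1^\alpha p_0^{1-\alpha}$, we also have $R(s)\le e^{-(1-\alpha)F_\alpha(s)}$. Theorem 4 with $\sigma=\alpha s$ gives $F_\alpha(s)\ge F_2(\alpha s/2)$. □

The upper bound in (4) has the following consequences.

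- Along any sequence of problems, bounded energy at SNR $s$ rules out vanishing risk there. Diverging energy guarantees vanishing risk at $(2+\varepsilon)s$, for each fixed $\varepsilon>0$.
- The factor 2, or 3 dB, cannot be reduced. For $M$ orthonormal signals, $\mathcal E(s)=1+(e^s-1)/M$ diverges just above $s=\log M$, whereas the classical detection threshold is $2\log M$.
- If a group of orthogonal maps acts transitively on $\mathcal T$, convexity shows that the uniform prior is least favorable and minimizes the energy. For such sets, the overlap distribution determines the Bayes threshold to within 3 dB.

## 4. Lattice Path Signal Model

The inner product of two trails is $N=\#\{t:\gamma(t)=\gamma'(t)\}$. Let $\gamma,\gamma'$ be independent draws from a prior, and write $\gamma_T$ for the restriction to a set of times $T$. Then

$$\mathbb Ee^{sN}=\sum_{T\subseteq\{0,\dots,n\}}(e^s-1)^{|T|}\,\mathbb P(\gamma_T=\gamma'_T). \tag{5}$$

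Throughout this section $L=\log n$, and $n$ is sufficiently large.

We first bound (5) from below for every prior. The reason such a bound exists is that every trail, having bounded slope, is unusually straight on some long window.

**Theorem 6.** *If $s=15e^7/(L\log L)$, then $\log\mathcal E(s)\ge L^2-O(L)$, for a known or an unknown start.*

*Proof.* **Step 1: a straight window.** For each trail, choose an interval $[a,b]$ with integer endpoints that maximizes

$$\frac{\gamma(b)-\gamma(a)}{b-a}+\frac4L\log(b-a).$$

Let $W=b-a$, and let $v$ be the slope over this interval. Comparison with $[0,n]$ gives $1+4L^{-1}\log W\ge3$, so $W\ge\sqrt n$. Comparison with $[t,t+g]\subseteq[a,b]$ gives

$$u(t,g):=\gamma(t+g)-\gamma(t)-vg\ \le\ \beta(g):=\frac{4g}L\log\frac Wg.$$

Put $k=\lceil L^2\rceil$, and consider only integers $g$ with $L\le g\le W/(2k)$. For these, $\beta(g)\ge1$ and $2g^2\le W\beta(g)$.

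The function $\gamma(t)-\gamma(a)-v(t-a)$ is 2-Lipschitz and vanishes at $a$ and $b$. By telescoping, $|\sum_{t=a}^{b-g}u(t,g)|\le2g^2$. Writing $|u|=2u_+-u$, we conclude that

$$\sum_{t=a}^{b-g}|u(t,g)|\le2W\beta(g)+2g^2\le3W\beta(g). \tag{6}$$

Now fix any prior. The tuple $(a,b,\gamma(a),\gamma(b))$ has at most $(5n)^4$ values. Condition the prior on the most probable one. The original value of $\mathbb Ee^{sN}$ is at least $(5n)^{-8}$ times the new value, so it suffices to treat the conditioned prior. For this prior, $a,b,v$ are deterministic.

**Step 2: random times.** Sum over the admissible $g$ and compare with an integral:

$$S:=\sum_g\frac1{\beta(g)}\ge\frac L4\Big(\log\log\frac W{L+1}-\log\log(2k)\Big)\ge\frac{L\log L}5.$$

Independently of the trails, draw $g_1,\dots,g_k$ i.i.d. with probabilities $1/(S\beta(g))$. Draw $t_0$ uniformly from $\{a,\dots,a+\lfloor W/2\rfloor\}$, and set $t_i=t_{i-1}+g_i$. The law $\pi$ of $T=\{t_0,\dots,t_k\}$ satisfies

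$$\pi(T)\le\prod_{i=1}^k\frac1{S\beta(g_i)}.$$

Given all the gaps, $t_{i-1}$ is uniform on at least $W/2$ points of $[a,b-g_i]$. Hence (6) implies

$$\mathbb E\,\frac{|u(t_{i-1},g_i)|}{\beta(g_i)}\le6. \tag{7}$$

**Step 3: entropy.** For real $z$ and $\beta\ge1$, we have $\sum_{j\in\mathbb Z}e^{-|j-z|/\beta}\le1+2\beta\le3\beta$. By Gibbs' inequality, an integer variable $U$ therefore has entropy at most $\log(3\beta)+\mathbb E|U-z|/\beta$. Apply this to the increments of $\gamma$. For fixed $T$,

$$-\log\mathbb P(\gamma_T=\gamma'_T)\le H(\gamma_T)\le\log(5n)+\sum_{i=1}^k\Big[\log(3\beta(g_i))+\frac{\mathbb E_\gamma|u(t_{i-1},g_i)|}{\beta(g_i)}\Big].$$

By (5), Jensen's inequality and (7),

$$\log\mathbb Ee^{sN}\ge\mathbb E_{T\sim\pi}\log\frac{s^{k+1}\mathbb P(\gamma_T=\gamma'_T)}{\pi(T)}\ge k\Big(\log\frac{sS}3-6\Big)+\log\frac s{5n}.$$

Since $sS/3\ge e^7$, this is at least $L^2-O(L)$. □

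For the opposite bound we need a random trail whose slope gains uncertainty of order $\Delta/L$ across any $\Delta$ consecutive scales. Using separate variables for each dyadic value of $\Delta$ would cost an extra factor $\log L$ in the speed. We avoid this by letting the scales compete in a knockout tournament.

Let $\ell=\lceil\log_2n\rceil$, and let $K$ be the least power of two with $K\ge\ell+1$. For real $t\in[0,2^\ell)$, let $Q_j(t)$ be the dyadic interval of length $2^{\ell-j}$ containing $t$. We call $j$ its *depth*. Let $\omega_j(t)$ be the $j$th binary digit of $t/2^\ell$.

The players are $1,\dots,K$, grouped into blocks

$$B_{r,b}=\{(b-1)2^r+1,\dots,b2^r\}.$$

A singleton is won by its only player. For $r\ge1$, the block $B_{r,b}$ is won by the winner of its lower half if $\omega_{(b+1)2^r}(t)=0$, and by the winner of its upper half otherwise. Let $J(t)$ be the overall winner.

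**Lemma 7.** *Let $Q$ have depth $m\le K$, and let $r\geq0$ be an integer with $2^{r+1}\le m$. There is a player $j$, with $m-3\cdot2^r<j\le m$, such that $J=j$ on a fraction $2^r/K$ of $Q$. Moreover, $J=j$ on a fraction $1/K$ of the depth-$j$ interval containing $Q$.*

*Proof.* The parent of $B_{r,b}$ uses the digit with index $(\lceil b/2\rceil+1)2^{r+1}\ge(b+2)2^r$. Thus the indices increase strictly along every chain of nested blocks.

Take $b=\lfloor m/2^r\rfloor-1\ge1$, so that $(b+1)2^r\le m<(b+2)2^r$. The winner $j$ of $B_{r,b}$ is determined by the first $m$ digits, hence is constant on $Q$. It lies in the stated range. Its remaining $\log_2K-r$ matches use distinct digits beyond $m$, so it wins them all on a fraction $2^r/K$ of $Q$.

All $\log_2K$ matches of player $j$ use distinct digits beyond $j$. This gives the second claim. □

Let $\zeta$, $\xi_Q$ and $\eta_Q$ be independent and uniform on $[-1,1]$, where $Q$ ranges over the intervals of depths $1,\dots,K$. Define

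$$V(t)=\frac13\Big(\zeta+\xi_{Q_{J(t)}(t)}+\frac1K\sum_{j=1}^K\eta_{Q_j(t)}\Big),\qquad \gamma(t)=2\Big\lfloor\frac12\Big(t+\int_0^tV\Big)\Big\rfloor-t. \tag{8}$$

Since $|V|\le1$, the values of $\gamma$ at $t=0,\dots,n$ form a trail from the origin. They satisfy $0\le\int_0^tV-\gamma(t)<2$.

**Theorem 8.** *There is an absolute $c_1>0$ such that the prior (8) satisfies $\mathbb Ee^{sN}\le1+O(1/\log L)$ whenever $s\le c_1/(L\log L)$.*

*Proof.* Fix $T=\{t_1<\dots<t_k\}\subseteq\{1,\dots,n\}$ and put $t_0=0$. The gap $G_i=[t_{i-1},t_i)$ has *scale* $\lambda_i=\lfloor\log_2|G_i|\rfloor\in\{0,\dots,\ell\}$. A gap of scale at least $\lambda\geq0$ contains a dyadic interval of length $2^{\lambda-1}$, whose depth lies between 1 and $K$.

**Step 1: a determinant bound.** Collect the uniform variables into a vector $\boldsymbol\theta$, and write $\int_{G_i}V=\langle\boldsymbol a_i,\boldsymbol\theta\rangle$. Let $\boldsymbol A$ have rows $\boldsymbol a_i$. Step 2 will show that it has full row rank.

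A central section of codimension $k$ of a unit-volume cube has volume at most $2^{k/2}$ (Ball, 1989). Parallel sections are no larger, by the Brunn–Minkowski inequality. Hence the density of $\boldsymbol{A\theta}$ is at most $\det(\boldsymbol{AA}^\top)^{-1/2}$.

If $\gamma_T=\gamma'_T$, each coordinate of $\boldsymbol{A\theta}$ is within 4 of the corresponding coordinate of $\boldsymbol{A\theta}'$. Therefore

$$\mathbb P(\gamma_T=\gamma'_T)\le\frac{8^k}{\sqrt{\det(\boldsymbol{AA}^\top)}}=\frac{8^k}{\prod_id_i}. \tag{9}$$

Here $d_i$ is the distance from $\boldsymbol a_i$ to the span of the earlier rows, in any chosen order.

We order the gaps by decreasing scale, breaking ties from left to right. The first gap is the *root*. For any other gap, call the nearest earlier gap on each side, where it exists, a *neighbor*. Its *parent* is the neighbor that comes later in the order. This defines a binary tree, the Cartesian tree of $(\lambda_i)$ (Vuillemin, 1980). Let $\Delta_i\ge0$ be the scale of the parent minus $\lambda_i$. Every neighbor has scale at least $\lambda_i+\Delta_i$.

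**Step 2: the distances.** The coefficient of $\zeta$ gives $d_i\ge2^{\lambda_i}/3$ at the root. For every other gap we claim that

$$d_i\ge\frac{2^{\lambda_i}(1+\Delta_i)}{63K}. \tag{10}$$

We use the bound $d_i\ge\langle\boldsymbol a_i,\boldsymbol h\rangle/\|\boldsymbol h\|$, valid for any nonzero $\boldsymbol h$ orthogonal to the earlier rows. Choose a dyadic $Q\subseteq G_i$ of length $2^{\lambda_i-1}$.

If $\Delta_i\le2$, let $\boldsymbol h$ be the coordinate vector of $\eta_Q$. This variable affects no other gap, so $d_i\ge|Q|/(3K)$, which implies (10).

If $\Delta_i\ge3$, choose $r$ with $3\cdot2^r\le\Delta_i<6\cdot2^r$. The depth of $Q$ is $\ell-\lambda_i+1>\Delta_i$, so Lemma 7 applies. Let $Q^*\supseteq Q$ be the depth-$j$ interval that it provides. Then $|Q^*|\le2^{\lambda_i+\Delta_i-1}$.

Give $\boldsymbol h$ the value 1 in coordinate $\xi_{Q^*}$. This contributes a nonnegative velocity, with integral at least $2^r|Q|/(3K)$ over $G_i$ and with total integral $|Q^*|/(3K)$. Since $Q^*$ meets $G_i$ and is shorter than each neighbor, it meets no earlier gap other than the neighbors.

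Each neighbor contains a dyadic $Q'$ of length $2^{\lambda_i+\Delta_i-1}\ge|Q^*|$. A value in $[-1,0]$ in coordinate $\eta_{Q'}$ cancels the contribution to that neighbor and changes no other gap. Set all remaining coordinates to zero. Then $\boldsymbol h$ is orthogonal to the earlier rows and $\|\boldsymbol h\|\le\sqrt3$. Since $1+\Delta_i\le6\cdot2^r$,

$$d_i\ge\frac{2^r2^{\lambda_i-1}}{3\sqrt3K}\ge\frac{2^{\lambda_i}(1+\Delta_i)}{36\sqrt3K},$$

which proves (10).

**Step 3: summation.** At most $\prod_i2^{\lambda_i}$ sets $T$ have a given sequence of scales. That sequence is determined by the shape of its tree, the scale of the root, and the numbers $\Delta_i$. There are at most $4^k$ shapes. Put $H_\ell=\sum_{\Delta=0}^\ell(1+\Delta)^{-1}$. From (9) and (10),

$$\sum_{T\subseteq\{1,\dots,n\},\,|T|=k}\mathbb P(\gamma_T=\gamma'_T)\le32^k\cdot3(\ell+1)(63KH_\ell)^{k-1}=96(\ell+1)(2016KH_\ell)^{k-1}.$$

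Since $KH_\ell=O(L\log L)$, a sufficiently small $c_1$ ensures that $2016KH_\ell(e^s-1)\le\frac12$. The two trails always agree at time 0, so (5) gives

$$\mathbb Ee^{sN}\le e^s\big[1+192(\ell+1)(e^s-1)\big]=1+O(1/\log L).\qquad\square$$

*Proof of Theorem 1.* The prior (8) is admissible for both starting conditions. Theorem 8 and the lower bound in (4) give the first assertion.

For the second, take $c_2=60e^7$ and $\alpha=1/2$ in (4). The energy is nondecreasing because $N\ge0$. Theorem 6 then gives

$$R(\mu^2)\le\mathcal E(\mu^2/4)^{-1/2}\le e^{-L^2/2+O(L)}\to0.\qquad\square$$

## 5. Related Methods

The test of Arias-Castro et al. (2008) is linear in the observations. It corresponds to the terms with $|T|=1$ in (5), which guarantee a contribution of order $sL$ when the start is known. Chatterjee & Zeitouni (2018) reach the same order for an unknown start with a multiscale polynomial statistic, motivated by Lacoin (2010). Theorem 6 gains a factor $\log L$ by working inside a straight window, and Theorem 5 removes the need to analyze a statistic under the alternative. Finding nearly affine pieces by maximizing a slope is a familiar device for Lipschitz functions (Bates et al., 1999).

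The earlier lower bound uses unpredictable paths (Benjamini et al., 1998; Häggström & Mossel, 1998), and the $\eta$ term in (8) is essentially the construction of Häggström and Mossel. That analysis conditions on the entire past of the path. With equal weights it costs about $L/g$ for a gap of length $g$, or $L^2$ after summation. We condition only on gaps of equal or larger scale, in the manner of local nondeterminism (Berman, 1973). Together with the tournament, this reduces the sum to $L\log L$. The delayed merging of blocks resembles the exponential histograms of Datar et al. (2002).

Derivatives like those in (3) also occur in the analysis of sampling algorithms (Vempala & Wibisono, 2019; Chen et al., 2022), and we do not claim them as new. Exchanging an exponent for noise through a logarithmic Sobolev inequality is the argument of Gross (1975). Theorem 4 is also closely related to reverse hypercontractivity (Borell, 1982), which Liu et al. (2020) applied to testing. The additional step here is the use of the optimal prior, which makes the comparison valid with no assumption on either mixture. A factor 2 between the second-moment threshold and the true threshold is well known in particular models, including log-correlated Gaussian chaos (Kahane, 1985). Theorem 5 shows that no minimax Gaussian detection problem has a larger factor.

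## 6. Conclusion

The equivalent MMSE matrix of Chen et al. (2012) was introduced to design projections. Its Rényi counterpart shows that a quadratic criterion determines minimax detectability in Gaussian noise to within 3 dB. Evaluating that criterion places the threshold for a directed planar trail at order $1/\sqrt{\log n\log\log n}$, improving both earlier bounds. The leading constant is not determined here, and the straight-window argument does not cover undirected paths.

## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. On combinatorial testing problems. *Ann. Statist.*, 2010.

Arias-Castro, E., Candès, E., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

Ball, K. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.

Bates, S., Johnson, W., Lindenstrauss, J., Preiss, D., and Schechtman, G. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 1999.

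Benjamini, I., Pemantle, R., and Peres, Y. Unpredictable paths and percolation. *Ann. Probab.*, 1998.

Berman, S. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.

Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

Chatterjee, S. and Zeitouni, O. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.*, 2018.

Chen, M., Carson, W., Rodrigues, M., Calderbank, R., and Carin, L. Communications inspired linear discriminant analysis. *ICML*, 2012.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Datar, M., Gionis, A., Indyk, P., and Motwani, R. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

Häggström, O. and Mossel, E. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.*, 1998.

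Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Kahane, J.-P. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 1985.

Lacoin, H. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.*, 2010.

Liu, J., van Handel, R., and Verdú, S. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.

Palomar, D. and Verdú, S. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

Vuillemin, J. A unifying look at data structures. *Comm. ACM*, 1980.
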